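# Distributed Load Balancing with Retrograde Service Rates: Recovering from Collapse by Routing Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Servers that hold too much work often slow down, so a burst of traffic can leave a system collapsed after demand returns to normal. We ask when routing alone can undo such a collapse, and how quickly. We use the bipartite fluid model of Zhang et al. (2024), with service rates that rise concavely to a peak and then decline, and we require every job to be dispatched on arrival. Up to its boundary, the set of arrival rates that permit recovery from every state is given by Hall's condition with one backend in each set reduced to its limiting service rate. For any $\eta\in(0,1)$, a modification of the Greatest Marginal Service Rate (GMSR) policy converges to the latency-optimal state throughout this region scaled by $1-\eta$. It needs no arrival rates and no communication between frontends. If the limiting service rates are positive, it is also asymptotically optimal in the long run for large stochastic systems.

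If instead service rates decay like $N^{-\gamma}$, the optimal worst-case time to recover from a backlog $\delta$ is $\Theta(\delta^{(1+\gamma)^d})$, where $d$ is a combinatorial quantity that we call the recovery depth. For generic arrival rates, the same policy attains this time under a suitable ranking of the backends. With equal peak rates and two backends per frontend, $d$ is the chromatic number of the resulting graph at light load and, for forests, its tree-depth near saturation.

## 1 Introduction

Many outages in large service systems outlast their cause. A short overload builds a backlog, the backlog lowers throughput, and the lower throughput sustains the backlog (Bronson et al. 2021, Huang et al. 2022). Operators usually respond by rejecting traffic or adding capacity. We study whether the load balancer can end such a failure by itself.

Our starting point is the model of Zhang et al. (2024). Frontends route jobs to backends over a bipartite graph, and a backend $b$ with workload $N_b$ completes jobs at rate $\mu_b(N_b)$. Their GMSR policy chooses a neighbor with the largest $\mu_b'(N_b)$. When the functions $\mu_b$ are increasing and concave, it converges from every state to the latency-minimizing one. They motivate these functions by the Universal Scalability Law (Gunther 2007), whose usual regime can be written, after rescaling, as

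$$
\mu(N)=\frac{N}{\alpha+N+\beta N^2},\qquad \alpha>0 . \tag{1}
$$

Their theory covers $\beta=0$. For any $\beta>0$ the law is *retrograde*: throughput peaks and then falls to zero. Retrograde rates are relevant when waiting jobs consume resources such as memory, so that a backend cannot protect itself by postponing them.

Balancing is then the wrong response to a backlog. Consider one frontend and $n$ identical backends that follow (1), with $\beta>0$ and peak rate 1. From large workloads, Join-the-Shortest-Queue (JSQ) keeps every backend slow and diverges at every positive arrival rate. The frontend could instead send everything to one backend while the others drain, and then use the others while that one drains. This succeeds at every arrival rate below $n-1$.

On a general graph the plan is harder to carry out. Each frontend sees only a few backends, and the frontends must agree on which ones to save first. Traffic diverted in one round also becomes the backlog of the next.

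### 1.1 Contributions

We introduce *Triage GMSR*. Each backend reports its marginal service rate until that rate reaches a slightly negative floor, and it reports the floor at all higher workloads. Different backends have different floors. Frontends route to the greatest report.

**Main results.** Throughout, jobs are dispatched on arrival and are never dropped or moved. The first three results concern the fluid model.

- *Recovery region.* We determine, up to the boundary, the arrival rates at which some centralized policy recovers from every state (Theorems 1 and 2). If every frontend has at least $D\ge2$ neighbors, this region contains the interior of the capacity region scaled by $1-1/D$.
- *Global stability and latency optimality.* With floors chosen from the service curves and $\eta$ alone, Triage GMSR converges to the optimal state throughout the recovery region scaled by $1-\eta$ (Theorem 2). JSQ, Generalized JSQ and unmodified GMSR have no such guarantee (Proposition 1).
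- *Recovery time.* For tails $\mu_b(N)=\Theta(N^{-\gamma})$, we find the exact exponent of the time needed to restore any given set of backends, including in overloaded systems. For generic arrival rates Triage GMSR attains it, with floors that may depend on those rates (Theorem 3). For example, under (1) at light load, an even ring recovers in time $\Theta(\delta^4)$ and an odd ring needs $\Theta(\delta^8)$.
- *Stochastic systems.* Suppose the limiting service rates are positive, the noise has bounded variance, and the arrival rates lie in the scaled recovery region. Then in a system of large size $c$, the long-run mean distance from the optimum is $O(c^{-1/2})$ from any initial state (Theorem 4).

**Main challenges and our techniques.** The Lyapunov function of Zhang et al. is the total flow imbalance. Past the peak it can increase, even with a single backend. We work instead with the sets of backends whose reports lie below a given level. The inflow to such a set is known exactly, and distinct floors let us treat one collapsed backend at a time.

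The lower bound on recovery time must cover every routing, including those that restore a backend and later overload it again. We sample a trajectory at widely separated times and derive a Hall inequality between consecutive samples. Intersecting the sampled sets then produces a monotone recovery schedule of the same length.

### 1.2 Organization of the Paper

Section 2 discusses earlier work. Section 3 gives the model and the limits of routing, and Section 4 defines the policy. Sections 5, 6 and 7 treat stability, recovery time and the stochastic system. Section 8 lists open questions. The appendices contain the proofs.

## 2 Literature Review

**Load balancing with workload-dependent service rates.** We take the model, GMSR and the optimality conditions from Zhang et al. (2024). Balseiro et al. (2025) add network delays, and Balseiro et al. (2026) study distributed routing for generative AI inference. These analyses assume monotone service rates. For constant rates, Hall-type stability conditions for routing on a graph appear in Foss and Chernova (1998).

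**Slowdown and metastability.** Dong et al. (2015) show that slowdown can make a service system bistable, and they study remedies based on staffing and admission. Alvaro et al. (2025) compute recovery times in Markov models of retry storms. Como et al. (2012) study distributed routing when congested links fail irreversibly.

Closest to our question is the preprint *Prefix-Cache Thrashing* (2026, Appendix H.3), on replicas that serve language model agents. It shows that load-oblivious routing above a critical rate can collapse an entire fleet, and it studies pack-and-spill routing and the containment of a collapse. The idea of concentrating overload to protect other servers is therefore not ours. To our knowledge, the recovery region on a compatibility graph, its attainment by a distributed policy, and the optimal recovery time are new.

**Related techniques.** Our floors act as a form of trunk reservation, a classical remedy for bistability in loss networks (Kelly 1991). Borst et al. (2008) prove stability by induction along an ordering of coupled queues. The monotonicity step in our lower bound parallels the theorem of LaPaugh (1993) that recontamination does not help in graph searching. In the last phase of convergence we use the Bregman divergence familiar from mirror descent.

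## 3 Problem Formulation

Let $\mathcal F$ be the set of frontends and $\mathcal B=\{1,\dots,n\}$ the set of backends. Frontend $f$ has arrival rate $\lambda_f>0$ and a nonempty set of neighbors $\mathcal B(f)$. Write $|\lambda|=\sum_f\lambda_f$.

If each $f$ sends a fraction $x_{f,b}$ of its jobs to $b\in\mathcal B(f)$, the inflows are $w_b=\sum_f\lambda_fx_{f,b}$. Let $\mathcal W$ be the polytope of these inflow vectors. A *trajectory* is a nonnegative, locally absolutely continuous function $N(\cdot)$ such that, almost everywhere,

$$
\dot N_b(t)=w_b(t)-\mu_b(N_b(t)),\qquad w(t)\in\mathcal W. \tag{2}
$$

This covers every policy that dispatches on arrival, centralized or not. We exclude frontend queues, since with unlimited buffers one could simply pause all traffic until the backends drain.

**Assumption 1.** Each $\mu_b$ is twice continuously differentiable, with $\mu_b(0)=0$ and $\mu_b>0$ on $(0,\infty)$. There are $0<\hat N_b<\bar N_b$ such that $\mu_b''<0$ on $[0,\bar N_b]$, $\mu_b'(\hat N_b)=0$, and $\mu_b$ is nonincreasing on $[\hat N_b,\infty)$.

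Assumption 1 is in force throughout. The curve (1) with $\beta>0$ satisfies it, with $\hat N=\sqrt{\alpha/\beta}$ and $\bar N=\sqrt{3\alpha/\beta}$.

We call $b$ *collapsed* when $N_b>\bar N_b$. Its *peak rate*, *residual rate* and *loss* are

$$
C_b=\mu_b(\hat N_b),\qquad r_b=\lim_{N\to\infty}\mu_b(N),\qquad \ell_b=C_b-r_b .
$$

For a vector $u$ and a set $S\subseteq\mathcal B$, write $u(S)=\sum_{b\in S}u_b$. A frontend is *captive* to $S$ if $\mathcal B(f)\subseteq S$, and the captive demand of $S$ is

$$
\Lambda(S)=\sum_{f:\,\mathcal B(f)\subseteq S}\lambda_f .
$$

We use Hall's theorem in its flow form (Gale 1957): for $u\ge0$, some $w\in\mathcal W$ satisfies $w\le u$ if and only if $\Lambda(S)\le u(S)$ for all $S$.

By Little's law, mean latency is proportional to total workload. Our benchmark is therefore

$$
\mathsf{OPT}=\min\Big\{\sum_bN_b:\ (\mu_b(N_b))_{b\in\mathcal B}\in\mathcal W\Big\}. \tag{3}
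$$

The next lemma carries Lemmas 1–3 of Zhang et al. over to our curves.

**Lemma 1.** *Suppose $\Lambda(S)<C(S)$ for every nonempty $S$. Then (3) has a unique solution $N^*$, and $N_b^*<\hat N_b$ for all $b$. The inflows $w_b^*=\mu_b(N_b^*)$ arise from a routing in which each frontend uses only neighbors that maximize $\mu_b'(N_b^*)$. Every trajectory satisfies $\limsup_{t\to\infty} t^{-1}\int_0^t\sum_bN_b\ge\mathsf{OPT}$.*

Being able to sustain $N^*$ does not imply being able to return to it. Define the *recovery region*

$$
\mathcal R=\Big\{\lambda>0:\ \Lambda(S)<C(S)-\min_{b\in S}\ell_b\ \text{ whenever }\Lambda(S)>0\Big\}. \tag{4}
$$

**Theorem 1 (Limit of Routing).** *Suppose $\Lambda(S)>C(S)-\min_{b\in S}\ell_b$ for some nonempty $S$. If the initial total workload of $S$ is large enough, it tends to infinity on every trajectory.*

The reason is that a large backlog has to be stored somewhere, and the backend that stores it is slow. Theorem 2 will show that this is the only obstruction: even if all backends have collapsed, each set pays for just one of them.

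If every frontend has at least $D$ neighbors, then $\min_{b\in S}\ell_b\le C(S)/D$ for each set in (4). This gives the factor $1-1/D$ quoted in the introduction.

Existing policies can fall far short of $\mathcal R$.

**Proposition 1.**

*(a) Suppose frontends route to a neighbor that minimizes $h_b(N_b)$, where each $h_b$ is continuous, strictly increasing and unbounded. If $\Lambda(S)>r(S)$ for some $S$, then every resulting trajectory whose initial workloads are all large enough diverges.*

*(b) Consider one frontend and two backends of the form (1), with $\beta>0$ and $C_2<\lambda<C_1$, so that $\lambda\in\mathcal R$. Under unmodified GMSR, every trajectory with $N_2(0)\le\hat N_2$ and $N_1(0)$ large enough diverges.*

Part (a) covers JSQ, where $h_b(N)=N$, and Generalized JSQ, where $h_b(N)=N/\mu_b(N)$. When the residual rates are zero, its hypothesis holds at every positive load. In part (b), GMSR fails because it never gives up the small backend to rescue the large one.

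## 4 Triage GMSR Policy and System Dynamics

Choose *floors* $\theta_1<\dots<\theta_n<0$ with $\theta_b\ge\mu_b'(\bar N_b)$. Let $K_b\in(\hat N_b,\bar N_b]$ solve $\mu_b'(K_b)=\theta_b$. Backend $b$ reports

$$
q_b(N_b)=\mu_b'\big(\min\{N_b,K_b\}\big), \tag{5}
$$

and each frontend routes to neighbors with the greatest report, splitting ties arbitrarily. The report is Lipschitz and nonincreasing. While all backends are below their peaks, the policy is GMSR. The threshold $K_b$ affects only the report, and no backend ever refuses a job.

The floors rank the backends, and those with lower floors are saved first. Suppose a working backend $a$ shares one frontend with a collapsed backend $b$ and another with a collapsed backend $b'$, where $\theta_a<\theta_b<\theta_{b'}$. As $a$ fills, its report drops below $\theta_{b'}$ first, so it keeps its capacity for the traffic that would otherwise go to $b$. Thus $b$ has priority over $b'$ even if no frontend sees both.

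At state $N$ the policy may use any $w\in\mathcal W$ that maximizes $q(N)\cdot w$. A *solution* is a trajectory whose inflows have this property almost everywhere. The resulting differential inclusion is bounded and upper semicontinuous, with nonempty compact convex values. Solutions therefore exist for all time (Aubin and Cellina 1984, Chapter 2), and they stay nonnegative because $\mu_b(0)=0$. Our results apply to every solution.

Put $\underline C_b=\mu_b(K_b)$, which tends to $C_b$ as $\theta_b\to0$.

**Definition 1 (Admissible Floors).** The floors are *admissible* for $\lambda$ if every $S$ with $\Lambda(S)>0$ satisfies

$$
\Lambda(S)<\underline C(S\setminus\{z\})+r_z,\qquad\text{where } z=\max S. \tag{6}
$$

We write $\Delta>0$ for the smallest slack in (6). Admissibility implies the hypothesis of Lemma 1.

## 5 Stability Analysis

Constants in asymptotic notation depend on the graph, the rates and the floors. They do not depend on $\delta\ge1$ or $\epsilon\in(0,1)$.

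**Theorem 2 (Stability).** *Suppose the floors are admissible for $\lambda$.*

*(a) Every solution of Triage GMSR converges to $N^*$.*

*(b) If all $r_b>0$ and $\max_bN_b(0)\le\delta$, then $\|N(t)-N^*\|\le\epsilon$ from time $O(\delta+\log(1/\epsilon))$ on.*

*Moreover, if the backends are numbered so that $\ell_1\ge\dots\ge\ell_n$, then floors with $\underline C_b\ge(1-\eta)C_b$ for all $b$ are admissible for every $\lambda\in(1-\eta)\mathcal R$.*

Every point of $\mathcal R$ lies in $(1-\eta)\mathcal R$ for some $\eta>0$. Theorems 1 and 2 thus determine, up to the boundary, when recovery is possible from every state.

The proof tracks the backends with low reports. Fix a level $y<\min_b\mu_b'(0)$. If $y\ge\theta_b$, let $\nu_b(y)\in(0,K_b]$ solve $\mu_b'(\nu_b(y))=y$. Otherwise put $\nu_b(y)=\infty$. Define

$$
S_y(N)=\{b:q_b(N_b)\le y\}=\{b:N_b\ge\nu_b(y)\},
$$

$$
\Phi_y(N)=\sum_b\big(N_b-\nu_b(y)\big)^+,\qquad
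g_y(N)=\Lambda(S_y(N))-\sum_{b\in S_y(N)}\mu_b(N_b).
$$

**Lemma 2.** *Every inflow $w$ that the policy may use at $N$ satisfies $w(S_y(N))=\Lambda(S_y(N))$. Along every solution, $\frac{d}{dt}\Phi_y(N(t))=g_y(N(t))$ almost everywhere.*

For admissible floors, fix $y_0>0$ so small that $y_0<\mu_b'(N_b^*)$ and $\mu_b(\nu_b(y_0))\ge\underline C_b$ for all $b$. The next lemma says that a set $S_y$ drains if only its last member can be beyond its threshold.

**Lemma 3.** *Suppose the floors are admissible and $y\le y_0$. Let $S=S_y(N)$ be nonempty, and let $z=\max S$. If $N_b\le K_b$ for all $b\in S\setminus\{z\}$, then*

$$
g_y(N)\le-\min\big\{\Delta,\ \mu_z(\max\{N_z,K_z\})\big\}.
$$

Since $S_{\theta_j}\subseteq\{1,\dots,j\}$, we can apply Lemma 3 at the levels $\theta_1,\theta_2,\dots$ in turn. Each application brings one more backend below its threshold for good. After that, convergence is exponential.

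**Lemma 4.** *Suppose the floors are admissible. There are $A,\kappa>0$ such that any solution with $N(t)\le K$ for all $t\ge T$ satisfies $\|N(t)-N^*\|\le Ae^{-\kappa(t-T)/2}$ for $t\ge T$.*

## 6 Recovery Time and Overloaded Systems

When the residual rates vanish, recovery can be much slower than in Theorem 2(b). In this section $\lambda>0$ is arbitrary, so it may be possible to restore only some of the backends.

**Assumption 2.** There is $\gamma>0$ such that $\mu_b(N)=\Theta(N^{-\gamma})$ as $N\to\infty$, for every $b$.

Put $p=1+\gamma$, so that $p=2$ for (1). A backend with backlog $\delta$ and no inflow drains in time $\Theta(\delta^p)$. The traffic diverted in the meantime creates a backlog of order $\delta^p$ elsewhere, which takes time $\Theta(\delta^{p^2})$ to drain. The next definition counts these rounds.

**Definition 2 (Recovery Depth).** A *schedule* of length $k$ for a nonempty set $H\subseteq\mathcal B$ is a chain $\emptyset=H_0\subseteq H_1\subseteq\dots\subseteq H_k=H$ such that

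$$
\Lambda(S)\le C(S\cap H_{j-1})\qquad\text{for all }1\le j\le k\text{ and }S\subseteq H_j. \tag{7}
$$

The *recovery depth* $d(H)$ is the least length of a schedule, or $\infty$ if there is none.

Condition (7) says that the backends restored before round $j$ can carry all the traffic captive to $H_j$. We call $\lambda$ *generic* if $\Lambda(S)\ne C(S')$ for all $S,S'$ with $\Lambda(S)>0$. This excludes finitely many hyperplanes.

**Theorem 3 (Recovery Time).** *Let Assumption 2 hold, let $H\subseteq\mathcal B$ be nonempty, and put $d=d(H)$.*

*(a) Let $\delta$ be large enough. On every trajectory with $\min_bN_b(0)\ge\delta$, the set $H$ contains a collapsed backend at all times up to $\Omega(\delta^{p^d})$. If $d=\infty$, it contains one at all times.*

*(b) Let $d<\infty$. From every state with $\max_bN_b(0)\le\delta$, some trajectory has no collapsed backend in $H$ from time $O(\delta^{p^d})$ on.*

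*(c) Let $d<\infty$ and let $\lambda$ be generic. Number the backends so that the sets of a shortest schedule are initial segments, and take floors close enough to zero. Then every solution of Triage GMSR meets the bound in (b). If $H=\mathcal B$, it also satisfies $\|N(t)-N^*\|\le\epsilon$ from time $O(\delta^{p^d}+\log(1/\epsilon))$ on.*

The depth specializes to two classical graph parameters. A *ranking* of a graph labels its vertices $1,\dots,k$ so that, for each $j$, every component of the subgraph induced by labels at most $j$ has at most one vertex labeled $j$. The least such $k$ is the *tree-depth* (Nešetřil and Ossona de Mendez 2006).

**Proposition 2.** *Suppose all $C_b=1$ and the sets $\mathcal B(f)$ are the edges of a simple graph $\Gamma$ on $\mathcal B$, with one frontend per edge and maximum degree $D$.*

*(a) If all $\lambda_f\le1/D$, then $d(H)$ is the chromatic number of $\Gamma[H]$.*

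*(b) If all $\lambda_f\in(1-1/n,1]$, then $d(H)$ is the tree-depth of $\Gamma[H]$ when $\Gamma[H]$ is a forest, and $d(H)=\infty$ otherwise.*

For backends that follow (1) with $\beta>0$ and peak rate 1, this gives the following optimal times to restore all backends.

| Graph $\Gamma$ | Rate per frontend | Recovery time |
|---|---|---|
| Disjoint pairs | at most $1$ | $\Theta(\delta^4)$ |
| Path or even ring | at most $1/2$ | $\Theta(\delta^4)$ |
| Odd ring | at most $1/2$ | $\Theta(\delta^8)$ |
| Path with $n=2^m-1\ge3$ | in $(1-1/n,1]$ | $\Theta(\delta^{n+1})$ |
| Complete graph | at most $1/(n-1)$ | $\Theta(\delta^{2^n})$ |

The complete graph is the fluid model of sampling two random backends for each job. At the same total load, and as $\delta\to\infty$, it recovers far more slowly than a fixed partition into pairs.

Proposition 2 also shows that the depth is NP-hard to compute. So is the largest restorable set, which in case (b) is a maximum induced forest. With increasing service rates, by contrast, Zhang et al. identify the backends that GMSR stabilizes with one maximum flow computation.

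## 7 Stochastic System Under Triage GMSR

A fluid limit on a finite horizon says little about the long run, because a rare fluctuation could cause a permanent collapse. We now rule this out when the residual rates are positive.

We use the discrete-time scaling of Zhang et al. In the system of size $c$, let $Y(i)\ge0$ be the vector of job counts divided by $c$, and let $\xi(i)$ be arrivals minus departures in period $i$. Then

$$
Y(i+1)=Y(i)+\xi(i)/c,\qquad \mathbb E[\xi(i)\mid\text{past}]=w(i)-\mu(Y(i)),
$$

where $w(i)$ is an inflow that the policy may use at $Y(i)$. We assume that $\mathbb E[\|\xi(i)\|^2\mid\text{past}]$ is bounded uniformly in $i$ and $c$. This holds, for example, with Poisson arrivals and binomial departures.

**Theorem 4 (Long-Run Optimality).** *Suppose all $r_b>0$ and the floors are admissible. There are constants $A$ and $c_0$ such that, for every $c\ge c_0$ and every initial state,*

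$$
\limsup_{k\to\infty}\frac1k\sum_{i=0}^{k-1}\mathbb E\|Y(i)-N^*\|\le\frac{A}{\sqrt c}.
$$

The lower bound in Lemma 1 also holds in expectation. Triage GMSR is therefore asymptotically optimal among all policies that dispatch on arrival. The proof combines the functions $\Phi_y$ into one smooth Lyapunov function.

**Lemma 5.** *Under the hypotheses of Theorem 4, there are $a>0$ and a convex function $U\ge0$ that vanishes only at $N^*$ and has a bounded Lipschitz gradient, such that*

$$
\nabla U(N)\cdot(w-\mu(N))\le-a\min\{1,\|N-N^*\|^2\}
$$

*for every state $N$ and every inflow $w$ that the policy may use at $N$.*

## 8 Conclusions

With retrograde service rates, the ability to recover from every state costs the loss of one backend in each Hall inequality. Distinct floors on the marginal service rates let independent frontends come arbitrarily close to this limit. When throughput decays polynomially, the recovery depth determines the exponent of the recovery time.

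Three questions remain open. The ranking in Theorem 3(c) can depend on the arrival rates, and we do not know how close a distributed policy can come to the optimal exponent without them. Theorem 4 does not cover zero residual rates, where the natural object of study is the time until a lasting collapse. Finally, floors near zero differ only slightly from one another, so it would be useful to know how widely they must be spaced when reports are noisy or delayed.

## Appendix A: Fluid Optimum and Limits of Routing

### A.1 Proof of Lemma 1

A workload above the peak can be replaced by a smaller one with the same service rate. Hence (3) amounts to minimizing $\sum_b\rho_b(w_b)$ over $w\in\mathcal W$ with $w\le C$, where $\rho_b$ is the inverse of $\mu_b$ on $[0,\hat N_b]$.

Hall's theorem gives some $w^\circ\in\mathcal W$ with $w^\circ_b<C_b$ for all $b$. The objective is continuous and strictly convex, so it has a unique minimizer $w^*$. If $w_b^*=C_b$ for some $b$, the directional derivative toward $w^\circ$ would be $-\infty$, because $\rho_b'(C_b-)=\infty$. Thus $N_b^*<\hat N_b$ for all $b$.

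Put $\pi_b=\rho_b'(w_b^*)=1/\mu_b'(N_b^*)$. A frontend that used a neighbor with nonminimal $\pi_b$ could lower the objective by shifting a little flow. This proves the routing property, and it shows that $\pi\cdot w\ge\pi\cdot w^*$ for all $w\in\mathcal W$.

The function $\mu_b$ lies below its tangent at $N_b^*$. This follows from concavity up to the peak and from monotonicity beyond it. Therefore, for all $N\ge0$ and $w\in\mathcal W$,

$$
\sum_bN_b\ \ge\ \mathsf{OPT}+\pi\cdot(\mu(N)-w^*)\ \ge\ \mathsf{OPT}-\pi\cdot(w-\mu(N)).
$$

The time average of $\sum_bN_b$ over $[0,t]$ is thus at least $\mathsf{OPT}-\pi\cdot(N(t)-N(0))/t$. If these averages are bounded, then $\liminf_t\pi\cdot N(t)/t=0$, and the last claim follows. If they are unbounded, it is trivial. Summing expectations in place of integrating gives the same bound in the model of Section 7. ∎

### A.2 Proof of Theorem 1

Choose $M\ge\max_b\hat N_b$ and $\sigma>0$ such that

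$$
\Lambda(S)\ge C(S)-C_b+\mu_b(M)+\sigma\qquad\text{for every }b\in S.
$$

Whenever the total workload of $S$ is at least $|S|M$, some $b\in S$ has $N_b\ge M$. The inflow to $S$ is always at least $\Lambda(S)$, so its total workload then grows at rate at least $\sigma$. If it starts above $|S|M$, it grows at this rate forever. ∎

### A.3 Proof of Proposition 1

*(a)* Take $S$ minimal with $\Lambda(S)>r(S)$. Then $\Lambda(S)-\Lambda(S\setminus Q)>r(Q)$ for every nonempty $Q\subseteq S$. Choose $M\ge\max_b\hat N_b$ so large that

$$
\Lambda(S)-\Lambda(S\setminus Q)>\sum_{b\in Q}\mu_b(M)\qquad\text{for all such }Q. \tag{8}
$$

Choose $M_b>M$ such that $h_b(M_b)$ is the same for all $b\in S$, and suppose $N_b(0)\ge M_b$ on $S$.

Let $Q(t)=\{b\in S:N_b(t)<M_b\}$. A frontend that is captive to $S$ and has a neighbor in $Q(t)$ sends all its jobs into $Q(t)$. By (8), the sum $\sum_{b\in S}(M_b-N_b)^+$ cannot increase as long as all workloads in $S$ are at least $M$. This sum starts at zero, so no workload in $S$ ever falls to $M$. Now (8) with $Q=S$ shows that the total workload of $S$ grows linearly.

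*(b)* Fix $K\in(\hat N_2,\bar N_2)$. Both $\mu_1$ and $\mu_1'$ tend to zero, so there is $M$ such that $\mu_1'(N)>\mu_2'(K)$ and $\mu_1(N)<(\lambda-C_2)/2$ for all $N\ge M$.

While $N_1\ge M$, backend 2 receives nothing when $N_2\in[K,\bar N_2]$, so $N_2\le K$. During this time $N_1+N_2$ grows at rate at least $(\lambda-C_2)/2$. If $N_1(0)>M+K$, then $N_1$ never falls to $M$, and the growth continues forever. ∎

## Appendix B: Stability Analysis

### B.1 Proof of Lemma 2

Every backend outside $S_y(N)$ has a strictly greater report than every backend inside it. So the frontends that route into $S_y(N)$ are exactly those captive to it.

An absolutely continuous function has derivative zero almost everywhere on each of its level sets. Hence, almost everywhere,

$$
\frac{d}{dt}\big(N_b-\nu_b(y)\big)^+=\dot N_b\,\mathbf 1\{N_b\ge\nu_b(y)\}.
$$

Summing over $b$ proves the second claim. ∎

### B.2 Proof of Lemma 3

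Each $b\in S$ has $N_b\ge\nu_b(y_0)$, and concavity gives $\mu_b\ge\underline C_b$ on $[\nu_b(y_0),K_b]$. Therefore

$$
\sum_{b\in S}\mu_b(N_b)\ \ge\ \underline C(S\setminus\{z\})+\mu_z(\max\{N_z,K_z\}).
$$

If $\Lambda(S)=0$, the claim follows at once. If $\Lambda(S)>0$, the last term is at least $r_z$, so (6) gives $g_y(N)\le-\Delta$. ∎

### B.3 Proof of Lemma 4

For $t\ge T$ we have $\Phi_0\le\sum_bK_b$. By Lemmas 2 and 3, $\Phi_0$ decreases at rate at least $\min\{\Delta,\min_b\underline C_b\}$ while it is positive. So after a bounded further time, $N(t)\le\hat N$ forever.

Write $q=q(N)$ and $q^*=q(N^*)$, and define

$$
V(N)=\sum_b\int_{N_b^*}^{N_b}\big(q_b^*-q_b(u)\big)\,du .
$$

This function is convex and nonnegative, vanishes only at $N^*$, and has the bounded Lipschitz gradient $q^*-q$. Since $\mu_b''<0$ on $[0,\hat N_b]$, there is $a_0>0$ with $V(N)\ge a_0\|N-N^*\|^2$ for all $N\le\hat N$.

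Let $w$ be an inflow that the policy may use at $N$. Over $v\in\mathcal W$, the vector $w$ maximizes $q\cdot v$, and by Lemma 1 the vector $w^*$ maximizes $q^*\cdot v$. Hence $(q^*-q)\cdot(w-w^*)\le0$.

Put $\kappa=\min_b(C_b-w_b^*)/(\hat N_b-N_b^*)>0$. For $N\le\hat N$,

$$
\begin{aligned}
\nabla V(N)\cdot(w-\mu(N))
&\le-\sum_b|q_b-q_b^*|\,|\mu_b(N_b)-w_b^*|\\
&\le-\kappa\sum_b|q_b-q_b^*|\,|N_b-N_b^*|\ \le\ -\kappa V(N).
\end{aligned} \tag{9}
$$

The first step uses that $q_b$ decreases and $\mu_b$ increases on $[0,\hat N_b]$. The second uses concavity of $\mu_b$. The third bounds each integrand in $V$ by its value at $N_b$. So $V$ decays at rate $\kappa$, which proves the lemma. ∎

### B.4 Proof of Theorem 2

We find times $0=T_0\le T_1\le\dots\le T_n$ such that $N_b(t)\le K_b$ for all $b\le j$ and $t\ge T_j$.

Suppose $T_{j-1}$ has been found, and take $y=\theta_j$. Since $S_y\subseteq\{1,\dots,j\}$, Lemma 3 applies at every $t\ge T_{j-1}$ at which $S_y$ is nonempty. Thus $\Phi_y$ never again exceeds $\phi=\Phi_y(N(T_{j-1}))$, and so $N_z\le K_z+\phi$ for all $z\le j$. While $\Phi_y$ is positive, it therefore decreases at rate at least

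$$
\min\big\{\Delta,\ \min_z\mu_z(K_z+\phi)\big\}>0 .
$$

It is zero from some finite time $T_j$ on. Since $\nu_b(\theta_j)\le K_b$ for $b\le j$, this completes the induction. Lemma 4 with $T=T_n$ proves (a).

If all $r_b>0$, the rate above is at least $\min\{\Delta,\min_br_b\}$. Also $\phi\le n\delta+|\lambda|T_{j-1}$. Hence $T_n=O(\delta)$, and Lemma 4 proves (b).

For the last statement, let $\lambda\in(1-\eta)\mathcal R$ and $\Lambda(S)>0$. The backend $z=\max S$ has the smallest loss in $S$, so

$$
\Lambda(S)<(1-\eta)\big(C(S\setminus\{z\})+r_z\big)\le\underline C(S\setminus\{z\})+r_z .\qquad∎
$$

## Appendix C: Recovery Time

### C.1 Proof of Theorem 3(a)

Let $\sigma$ be the smallest positive number of the form $\Lambda(S)-C(S')$ with $S,S'\subseteq\mathcal B$. It exists because $\Lambda(\mathcal B)-C(\emptyset)>0$. Choose $M\ge\max_b\bar N_b$ with $\sum_b\mu_b(M)\le\sigma/2$.

By Assumption 2, the constant $A=p\sup_{b,N}N^\gamma\mu_b(N)$ is finite. Inflows are nonnegative, so on every trajectory

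$$
\frac{d}{dt}N_b(t)^p\ge-A\qquad\text{almost everywhere}. \tag{10}
$$

Starting from $\delta_0=\delta$ and $t_0=0$, define

$$
\tau_j=\frac{\delta_j^p}{2A},\qquad t_{j+1}=t_j+\tau_j,\qquad \delta_{j+1}=\frac{\sigma\tau_j}{2n}.
$$

Take $\delta$ so large that $\delta^\gamma\ge4nA/\sigma$ and $\delta^p>2M^p$. Then $\delta_j$ is nondecreasing and $t_j\to\infty$. For each fixed $j$ we have $\tau_j=\Theta(\delta^{p^{j+1}})$. Define

$$
Z_j=\{b:N_b(t_j)<\delta_j\},
$$

and note that $Z_0=\emptyset$.

*Step 1: a backend outside $Z_j$ stays above $M$ throughout $[t_j,t_{j+1}]$.* On this interval, (10) gives $N_b^p\ge\delta_j^p-A\tau_j=\delta_j^p/2>M^p$.

*Step 2: $\Lambda(S)\le C(S\cap Z_j)$ for every $S\subseteq Z_{j+1}$.* Suppose not. Then $S$ is nonempty and $\Lambda(S)\ge C(S\cap Z_j)+\sigma$. By Step 1, the total service rate of $S$ on $[t_j,t_{j+1}]$ is at most $C(S\cap Z_j)+\sigma/2$. Its inflow is at least $\Lambda(S)$, so

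$$
\sum_{b\in S}N_b(t_{j+1})\ge\sigma\tau_j/2=n\delta_{j+1}.
$$

This contradicts $S\subseteq Z_{j+1}$.

*Step 3: if $H\subseteq Z_k$, then $d(H)\le k$.* The sets $Z_j$ need not be nested, so put

$$
H_j=H\cap Z_j\cap Z_{j+1}\cap\dots\cap Z_k,\qquad 0\le j\le k.
$$

These sets increase from $H_0=\emptyset$ to $H_k=H$, and $H_{j-1}=H_j\cap Z_{j-1}$. For $S\subseteq H_j\subseteq Z_j$, Step 2 gives

$$
\Lambda(S)\le C(S\cap Z_{j-1})=C(S\cap H_{j-1}).
$$

So the sets $H_j$ form a schedule of length $k$.

By Step 3, for each $k<d$ some member of $H$ lies outside $Z_k$. By Step 1, it is collapsed throughout $[t_k,t_{k+1}]$. If $d$ is finite, these intervals cover $[0,t_d]$, and $t_d\ge\tau_{d-1}=\Theta(\delta^{p^d})$. If $d=\infty$, they cover $[0,\infty)$. ∎

### C.2 Proof of Theorem 3(b)

Fix a schedule of length $d$. A backend with no inflow drains from $x$ to a fixed level $\nu>0$ in time $\int_\nu^x du/\mu_b(u)=O(1+x^p)$. At time $t$, every workload is at most $\delta+|\lambda|t$.

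Put $T_0=0$, and suppose that $N_b(T_{j-1})\le\hat N_b$ for all $b\in H_{j-1}$. By (7) and Hall's theorem, the frontends captive to $H_j$ can be routed into $H_{j-1}$ with inflows $w_b\le C_b$. Use this fixed routing in round $j$, and send every other frontend's jobs outside $H_j$.

The backends in $H_{j-1}$ stay at or below their peaks, because their drift at the peak is nonpositive and $\mu_b$ is locally Lipschitz. Those in $H_j\setminus H_{j-1}$ receive nothing. All of $H_j$ is therefore at or below the peak by a time

$$
T_j=T_{j-1}+O\big((\delta+T_{j-1})^p\big). \tag{11}
$$

Hence $T_d=O(\delta^{p^d})$. Keeping the routing of round $d$ forever completes the proof. ∎

### C.3 Proof of Theorem 3(c)

Since $\lambda$ is generic, (7) is strict whenever $\Lambda(S)>0$. Take the floors so close to zero that these strict inequalities survive when $C$ is replaced by $\underline C$. Then there is $\sigma>0$ such that

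$$
\Lambda(S)\le\underline C(S\cap H_{j-1})-\sigma\,\mathbf 1\{S\cap H_{j-1}\ne\emptyset\}
\qquad\text{for all }j\text{ and }S\subseteq H_j. \tag{12}
$$

Put $T_0=0$, and suppose that $N_b(t)\le K_b$ for all $b\in H_{j-1}$ and $t\ge T_{j-1}$. Let $y$ be the largest floor in $H_j$. Since $H_j$ is an initial segment, the set $S(t)=S_y(N(t))$ is contained in $H_j$. Define

$$
S^\circ(t)=S(t)\cap H_{j-1},\qquad
\Psi(t)=\sum_{b\in H_{j-1}}\big(N_b(t)-\nu_b(y)\big)^+ ,
$$

and let $J(t)\ge0$ be the total inflow to $S(t)\setminus H_{j-1}$.

For $t\ge T_{j-1}$, each $b\in S^\circ(t)$ has $\hat N_b\le N_b\le K_b$, and hence $\mu_b(N_b)\ge\underline C_b$. The computation in Lemma 2, together with (12), gives

$$
\dot\Psi+J=\Lambda(S(t))-\sum_{b\in S^\circ(t)}\mu_b(N_b)\le-\sigma\,\mathbf 1\{S^\circ(t)\ne\emptyset\}
\qquad\text{almost everywhere}. \tag{13}
$$

We have $\Psi\le\sum_bK_b$, and $\Psi>0$ implies $S^\circ\ne\emptyset$. So $\Psi$ is zero from time $T_{j-1}+\sum_bK_b/\sigma$ on. After that, (13) forces $J=0$ almost everywhere.

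From then on, each $b\in H_j\setminus H_{j-1}$ receives nothing while $N_b>\nu_b(y)$. It drains to $\nu_b(y)\le K_b$ and never exceeds that level again. Thus $N_b\le K_b$ on all of $H_j$ from a time $T_j$ that satisfies (11), and $T_d=O(\delta^{p^d})$.

Now let $H=\mathcal B$. Given $S$ with $\Lambda(S)>0$, let $z=\max S$ and let $j$ be the first index with $z\in H_j$. Then $S\subseteq H_j$, and

$$
\Lambda(S)<\underline C(S\cap H_{j-1})\le\underline C(S\setminus\{z\}).
$$

So the floors are admissible, and Lemma 4 applies with $T=T_d$. ∎

### C.4 Proof of Proposition 2

Identify a chain with the labeling that gives label $j$ to $H_j\setminus H_{j-1}$. Let $e(S)$ be the number of edges of $\Gamma[S]$.

*(a)* If both ends of an edge have label $j$, then (7) fails when $S$ is that edge. So every schedule is a proper coloring.

Conversely, take a proper coloring and a set $S\subseteq H_j$. Each edge of $\Gamma[S]$ has an end in $S\cap H_{j-1}$. Hence $\Lambda(S)\le e(S)/D\le|S\cap H_{j-1}|$, which is (7).

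*(b)* Let $S$ be the vertex set of a cycle in $\Gamma[H]$. Then $\Lambda(S)>(1-1/n)|S|\ge|S|-1$. In any chain, this violates (7) at the largest label in $S$. So $d(H)=\infty$.

Now let $\Gamma[H]$ be a forest. A component $S$ of $\Gamma[H_j]$ with at least two vertices satisfies $\Lambda(S)>(1-1/n)(|S|-1)\ge|S|-2$. By (7), it has at most one vertex with label $j$. So every schedule is a ranking.

Conversely, take a ranking and a set $S\subseteq H_j$. The vertices of $S$ with label $j$ lie in different components of the forest $\Gamma[S]$. Therefore $\Lambda(S)\le e(S)\le|S\cap H_{j-1}|$, which is (7). ∎

## Appendix D: Stochastic System

### D.1 Proof of Lemma 5

Let $I_j=(\theta_j,\theta_{j+1})$ for $j<n$, and let $I_n=(0,y_0)$. Define $U_j(N)$ to be the average of $\Phi_y(N)$ over $y\in I_j$. It is convex and nonnegative, and it vanishes at $N^*$ by the choice of $y_0$.

The derivative $\partial U_j/\partial N_b$ is the fraction of $y\in I_j$ with $y\ge q_b(N_b)$. This is a bounded Lipschitz function of $N_b$. By Lemma 2, the drift $\nabla U_j(N)\cdot(w-\mu(N))$ equals the average of $g_y(N)$ over $I_j$. In particular it is at most $|\lambda|$.

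Let $V$ be as in Appendix B.3, and let $L$ bound $|\nabla V(N)\cdot(w-\mu(N))|$ over all $N$ and $w$. Put $\sigma=\min\{\Delta,\min_br_b\}$. Define $m_n,\dots,m_1$ recursively, and then $U$, by

$$
m_j\sigma=1+L+|\lambda|\sum_{i>j}m_i,\qquad U=V+\sum_jm_jU_j .
$$

Only the drift bound remains to be checked.

*Case 1: $N_b\le K_b$ for all $b<n$.* Lemma 3 gives $g_y(N)\le0$ for all $y\le y_0$. If $N\le\hat N$, then by (9) the drift of $U$ is at most $-\kappa a_0\|N-N^*\|^2$. Otherwise some report is negative, so $S_y(N)$ is nonempty for all $y\in I_n$. Then $g_y(N)\le-\sigma$ on $I_n$, and the drift is at most $L-m_n\sigma=-1$.

*Case 2: $N_j>K_j$ for some $j<n$.* Take the smallest such $j$. For $y<\theta_{j+1}$ we have $S_y(N)\subseteq\{1,\dots,j\}$, so Lemma 3 gives $g_y(N)\le0$. For $y\in I_j$ the set $S_y(N)$ contains $j$, so $g_y(N)\le-\sigma$. The drift of $U$ is therefore at most

$$
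L-m_j\sigma+|\lambda|\sum_{i>j}m_i=-1 .
$$

The lemma holds with $a=\min\{1,\kappa a_0\}$. ∎

### D.2 Proof of Theorem 4

Write $u_i=U(Y(i))$ and $R_i=\|Y(i)-N^*\|$, and let $\mathbb E_i$ denote expectation given the past. Since $\nabla U$ is bounded and Lipschitz, Lemma 5 and the moment assumption give a constant $A_1$ with

$$
\mathbb E_i[u_{i+1}-u_i]\le-\frac ac\min\{1,R_i^2\}+\frac{A_1}{c^2},
\qquad
\mathbb E_i[(u_{i+1}-u_i)^2]\le\frac{A_1}{c^2}. \tag{14}
$$

In particular, each $u_i$ has a finite second moment.

Let $c\ge c_0=2A_1/a$, and expand $u_{i+1}^2-u_i^2=2u_i(u_{i+1}-u_i)+(u_{i+1}-u_i)^2$. Since $u_i$ is bounded on the event $\{R_i<1\}$, (14) gives a constant $A_2$ with

$$
\mathbb E_i[u_{i+1}^2-u_i^2]\le-\frac ac\,u_i\mathbf 1\{R_i\ge1\}+\frac{A_2}{c^2}. \tag{15}
$$

Take expectations in the first inequality of (14) and in (15), and sum over $i<k$. Since $u_k\ge0$,

$$
\limsup_{k}\frac1k\sum_{i<k}\mathbb E\min\{1,R_i^2\}\le\frac{A_1}{ac},
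\qquad
\limsup_{k}\frac1k\sum_{i<k}\mathbb E\big[u_i\mathbf 1\{R_i\ge1\}\big]\le\frac{A_2}{ac}.
$$

Let $a_1>0$ be the minimum of $U$ over states at distance one from $N^*$. By convexity, $u_i\ge a_1R_i$ whenever $R_i\ge1$. Hence

$$
R_i\le\sqrt{\min\{1,R_i^2\}}+u_i\mathbf 1\{R_i\ge1\}/a_1 .
$$

By Jensen's inequality, the long-run average of $\mathbb ER_i$ is at most $\sqrt{A_1/(ac)}+A_2/(aa_1c)$, which is $O(c^{-1/2})$. ∎
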